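# Global Convergence of Topological Swaps for Least Squares on Random Equal-Variance DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

The TOPO algorithm of Deng, Bello, Aragam and Ravikumar minimizes a NOTEARS objective by repeatedly swapping two nodes in a topological order. It returns a local minimum, but the least-squares problem on $d$ nodes generically has $d!$ of these. Global convergence and iteration complexity were both left open.

We answer both questions for unpenalized least squares on random linear models with equal noise variances, when every pair of nodes is a candidate swap. The entries of the weight matrix above the diagonal are independent and centered, with variance $\beta^2/d$ for any fixed $\beta$. The results hold for large $d$, with high probability, and for all initial orders simultaneously.

For complete DAGs with weights $\pm\beta/\sqrt d$ and $n\ge Cd^2\log d$ samples, the true order is the only order that no swap improves. Best swaps reach it, and hence the exact global minimum, in $O(d\log d)$ iterations. For general weights of size $O(1/\sqrt d)$, the same numbers of samples and iterations bring every node within $O(\log d)$ positions of its true place. For Erdős–Rényi graphs of expected degree at least $C\log d$ with rescaled bounded weights, $O(d\log(1/\epsilon))$ swaps give a $(1+\epsilon)$-approximation from $O_\epsilon(d)$ samples. The main tool is a Polyak–Łojasiewicz inequality over permutations, derived from an exactly solvable mean-field score.

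## 1 Introduction

Given a data matrix $\mathbf X\in\mathbb R^{n\times d}$, consider the non-convex program
$$
\min_{W\in\mathbb R^{d\times d}}\ \frac1n\|\mathbf X-\mathbf XW\|_F^2\quad\text{subject to}\quad h(|W|)=0, \tag{1}
$$
where $h$ vanishes exactly on the adjacency matrices of directed acyclic graphs (DAGs). This is the basic NOTEARS program of Zheng et al. (2018).

Once a topological order is fixed, (1) splits into $d$ linear regressions. The TOPO algorithm of Deng et al. (2023a) therefore searches over orders: it swaps two nodes, refits, and keeps the swap if the score falls. Its authors prove that it stops at a local minimum of (1). Their experiments suggest much more. On random equal-variance models, runs from a random order often end at the same score as warm-started runs, and close to the true graph.

Local optimality cannot explain this, because generically every order gives a local minimum of (1). An explanation must show that the swaps themselves do not get trapped. Deng et al. verify this for a three-node chain. They describe global convergence as a challenge and pose the iteration complexity as an open question.

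**Contributions.** We study random linear DAGs with equal noise variances, whose weights are independent and centered with variance $\beta^2/d$. The constant $\beta$ is arbitrary, $d$ is large, and all pairs of nodes may be swapped. The following hold with high probability, uniformly over the initial order.

1. **Exact global convergence.** On complete DAGs with weights of nearly equal magnitude, and with $n\ge Cd^2\log d$, exactly one of the $d!$ orders admits no improving swap. It is the true order, and best swaps reach it in $O(d\log d)$ iterations (Theorem 2). This count is optimal up to the logarithm.
2. **General dense weights.** For any weights of size $O(1/\sqrt d)$, at the same sample size, $O(d\log d)$ iterations place every node within $O(\log d)$ positions of its true place (Theorem 2).
3. **Sparse graphs and linear sample size.** For Erdős–Rényi graphs of expected degree at least $C\log d$ with rescaled bounded weights, and with $n\ge Cd$, the excess score contracts by a factor $1-c/d$ per swap. It does so down to a relative error that vanishes as $d$ and $n/d$ grow (Theorem 1).

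These models are not small perturbations of the empty graph: marginal variances grow by a factor of about $e^{\beta^2}$ along the true order. Our analysis starts from an exact product formula for the expected principal minors of the covariance matrix. The formula defines a deterministic score whose swaps can be understood completely. We then transfer this information to the actual score, for all $d!$ orders at once.

## 2 Related Work

Wei et al. (2020) and Deng et al. (2023a) give local optimality guarantees for NOTEARS objectives. Deng et al. (2023b) prove global convergence of a homotopy method for two variables. Rey et al. (2026) obtain a benign population landscape when the weights are constrained to be non-negative.

Local search over orders goes back at least to Teyssier and Koller (2005). Solus et al. (2021) prove consistency of a sparsity-based permutation search under faithfulness. Two papers on the least-squares score are closest to ours. Chang et al. (2024) show, under conditions on the edge weights, that an order-based Markov chain does not stay at a suboptimal mode for exponentially long. Chang and Kim (2025) exclude strict local optima for insertion moves under a condition on conditional variances. We return to these results in Section 4.4.

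With equal noise variances, the DAG is identifiable and minimizes the population score (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). Special-purpose algorithms recover it in polynomial time by removing sources or sinks (Ghoshal and Honorio, 2018; Chen et al., 2019). Our question is whether a general-purpose descent method also succeeds, from any starting point.

We borrow several techniques. Expected squared determinants are computed as in Godsil and Gutman (1981). Concentration of truncated log-determinants follows Guionnet and Zeitouni (2000) and Friedland et al. (2004). Lemma 7 uses the Rademacher–Menshov dyadic decomposition, and weak-edge expansions of the score appear in Chang et al. (2024). Our descent inequalities are discrete analogues of the condition of Polyak (1963).

## 3 Notation and Background

### 3.1 Random linear DAG models

Label the nodes $[d]=\{1,\dots,d\}$ in their generating order, which the algorithm does not know. Fix $\beta>0$ and put $w=\beta^2/d$. Let $B$ be strictly upper triangular, with independent entries satisfying
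$$
\mathbb E B_{ij}=0,\qquad \mathbb E B_{ij}^2=w,\qquad |B_{ij}|\le\eta\qquad(i<j).
$$
The rows of $\mathbf X$ are $n$ samples from $X=B^\top X+z$. The noise variables are independent of each other and of $B$. They have mean zero, variance one and sub-Gaussian norm at most $K_z$.

Let $A=I-B$, and let $\Gamma$ be the empirical second-moment matrix of the noise. The population and sample covariance matrices are
$$
\Sigma^\circ=A^{-\top}A^{-1},\qquad \Sigma=\tfrac1n\mathbf X^\top\mathbf X=A^{-\top}\Gamma A^{-1}.
$$
We allow $n=\infty$, meaning $\Gamma=I$. Set $\delta=\eta+\sqrt{d/n}$, and note that $\delta\ge\beta/\sqrt d$.

**Condition 1.** $\eta^2\log d\le c_0$ and $n\ge C_0d$.

**Condition 2.** $\eta\le R\sqrt w$ for a fixed $R$, and $n\ge C_0d^2\log d$.

We say that the weights have *nearly equal magnitude* if $|B_{ij}^2/w-1|\le c_0$ for all $i<j$. Independent random signs times $\beta/\sqrt d$ are an example.

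Here $c_0$ is a sufficiently small constant and $C_0$ a sufficiently large one. These and all other constants may depend on $\beta$ and $K_z$, and under Condition 2 also on $R$. We assume throughout that $d$ exceeds such a constant, so Condition 2 implies Condition 1. "With high probability" means with probability $1-O(d^{-2})$. Matrix norms are operator norms unless marked otherwise.

**Example 1.** Include each edge independently with probability $q$, and give it weight $\beta\zeta_{ij}/\sqrt{qd}$. Here the $\zeta_{ij}$ are drawn independently from a fixed bounded distribution with mean zero and variance one. The requirement on $\eta$ in Condition 1 holds when $qd\ge C\log d$. The one in Condition 2 holds when $q$ is constant.

### 3.2 Orders and swaps

Write $\Sigma(J\mid S)=\Sigma_{JJ}-\Sigma_{JS}\Sigma_{SS}^{-1}\Sigma_{SJ}$, with entries $\Sigma(u,v\mid S)$. Let $F(S)=\log\det\Sigma_{SS}$. The residual variance and the squared partial correlation are
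$$
V(v\mid S)=e^{F(S\cup v)-F(S)},\qquad r(u,v\mid S)=1-\frac{V(v\mid S\cup u)}{V(v\mid S)}. \tag{2}
$$
Equivalently, $r(u,v\mid S)=\Sigma(u,v\mid S)^2/[V(u\mid S)V(v\mid S)]$.

An order $\pi$ places node $\pi(k)$ at position $k$. Its prefixes are $S_k=\{\pi(1),\dots,\pi(k)\}$. The best value of (1) among DAGs consistent with $\pi$ is
$$
Q(\pi)=\sum_{k=1}^dV(\pi(k)\mid S_{k-1}).
$$
Thus $Q^*=\min_\pi Q(\pi)$ is the global minimum of (1). We measure the quality of an order by its excess score, its normalized squared displacement and its maximum displacement:
$$
\mathcal E(\pi)=\frac{Q(\pi)-Q^*}{d},\qquad D(\pi)=\frac1{d^3}\sum_k(\pi(k)-k)^2,\qquad M(\pi)=\max_k|\pi(k)-k|.
$$

The *gain* $G_\pi(i,j)$ is the decrease in $Q$ when the nodes at positions $i<j$ are swapped. Let $G(\pi)=\max\{0,\max_{i<j}G_\pi(i,j)\}$. We call $\pi$ *swap-optimal* if $G(\pi)=0$.

**Lemma 1.** *Let $u=\pi(i)$, $v=\pi(j)$, $m_k=\pi(k)$ and $T_k=S_{k-1}\setminus\{u\}$. Then*
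$$
\begin{aligned}
G_\pi(i,j)={}&\sum_{k=i+1}^{j}r(u,m_k\mid T_k)\,[V(u\mid T_k)-V(m_k\mid T_k)]\\
&+\sum_{k=i+1}^{j-1}r(v,m_k\mid T_k)\,[V(m_k\mid T_k)-V(v\mid T_k)].
\end{aligned}\tag{3}
$$
*The identity remains valid if $F$ in (2) is replaced by any set function.*

All proofs are in Appendix A.

## 4 Global Convergence of Topological Swaps

### 4.1 Algorithm

TOPO uses the KKT conditions to select a small set of candidate swaps, and falls back on a larger set when none of them helps. We analyze it with all pairs as candidates.

> **Algorithm 1 (TOPO with all pairs).** Input: an order $\pi_0$ and a tolerance $\tau\ge0$.
>
> 1. While $G(\pi_t)>\tau$, obtain $\pi_{t+1}$ by applying a swap of largest gain.
> 2. Return the final order and its least-squares DAG.

An iteration needs at most $\binom d2$ Cholesky factorizations. Our iteration bounds concern Algorithm 1. Our statements about swap-optimal orders apply to every variant that stops only after all pairs have failed, including KKT-guided search whose fallback set contains all pairs.

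### 4.2 A solvable mean-field score

For $S\subseteq[d]$, let $N_S(t)=1+w\,|\{s\in S:s>t\}|$.

**Lemma 2.** *For every $S\subseteq[d]$, we have $\mathbb E\det\Sigma^\circ_{SS}=\prod_{t\notin S}N_S(t)$.*

Let $\bar F(S)$ be the logarithm of this product. Define $\bar V,\bar r,\bar Q,\bar G$ from $\bar F$ as in Section 3.2.

**Lemma 3.** *For $v\notin S$,*
$$
\bar V(v\mid S)=\frac1{1+w|S|}\prod_{t<v}\Big(1+\frac w{N_S(t)}\Big). \tag{4}
$$
*Every order satisfies $c\,D(\pi)\le \bar Q(\pi)/d-1\le C\,D(\pi)$. If $i<j$ and $u=\pi(i)>v=\pi(j)$, then*
$$
\bar G_\pi(i,j)\ge w^2(u-v)\Big[c_1(j-i)-\frac{C_1}d\sum_{i<k<j}(\pi(k)-u)_+\Big]. \tag{5}
$$

By (4), mean-field residual variances increase along the true order *for every conditioning set*. By (5), undoing an inversion helps unless the nodes in between belong much later than both swapped nodes.

### 4.3 Analysis

The score is of order $d$, while the mean-field gain of a swap is $O(1)$. An approximation of $Q$ to within $o(d)$ therefore says nothing directly about single swaps. The second estimate below closes this gap. Its proof applies a small random fraction of the given swaps simultaneously and shows that their effects nearly add.

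**Lemma 4.** *Under Condition 1, the following hold with high probability. The eigenvalues of $\Sigma$ and $\Sigma^\circ$ lie in $[1/K,K]$ for a constant $K$. For every order $\pi$ and every family $\mathcal P$ of disjoint pairs of positions,*
$$
|Q(\pi)-\bar Q(\pi)|\le C\delta^{1/2}d,\qquad
\Big|\sum_{(i,j)\in\mathcal P}\big(G_\pi(i,j)-\bar G_\pi(i,j)\big)\Big|\le C\delta^{1/4}d .
$$

An order far from the truth has many disjoint swaps for which (5) is large. Lemma 4 then yields a good swap for the actual score.

**Proposition 1.** *On the event of Lemma 4, there is a constant $C_2$ such that $D(\pi)\ge C_2\delta^{1/8}$ implies $G(\pi)\ge c\,D(\pi)$.*

**Theorem 1.** *Under Condition 1, with high probability, every order satisfies*
$$
G(\pi)\ge c\big(\mathcal E(\pi)-C\delta^{1/8}\big),\qquad
c\,D(\pi)-C\delta^{1/2}\le\mathcal E(\pi)\le C\,D(\pi)+C\delta^{1/2}. \tag{6}
$$
*Consequently, every swap-optimal order has $\mathcal E(\pi)+D(\pi)\le C\delta^{1/8}$. From every initial order, the iterates of Algorithm 1 satisfy*
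$$
\mathcal E(\pi_t)+D(\pi_t)\le C\big(e^{-ct/d}+\delta^{1/8}\big).
$$

Fix $\epsilon\in(0,1/2)$. Since $Q^*\ge d/K$, Algorithm 1 with $\tau=0$ reaches score at most $(1+\epsilon)Q^*$ within $O(d\log(1/\epsilon))$ iterations, once $d$ and $n/d$ are large in terms of $\epsilon$.

Exact convergence requires two more cases, which the mean-field approximation does not resolve. A few nodes may be far from their places, or all nodes may be close. Let $M_0=1$ if the weights have nearly equal magnitude. Otherwise let $M_0=C_3\log d$ for a sufficiently large constant $C_3$.

**Proposition 2.** *Under Condition 2, with high probability, every order with $D(\pi)<C_2\delta^{1/8}$ and $M(\pi)\ge d^{0.999}$ has $G(\pi)\ge c\,d^{-0.004}$.*

**Proposition 3.** *Under Condition 2, with high probability, every order with $M(\pi)\le d^{0.999}$ has $\mathcal E(\pi)\le C\max\{M(\pi),1\}^2/d^2$. If also $M(\pi)\ge M_0$, then $G(\pi)\ge c\,M(\pi)^2/d^2$.*

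Together, the three propositions give a descent inequality with no error term.

**Theorem 2.** *Under Condition 2, with high probability,*
$$
G(\pi)\ge c_*\max\Big\{\frac{Q(\pi)-Q^*}{d},\ \frac{M_0^2}{d^2}\Big\}\qquad\text{for every $\pi$ with } M(\pi)\ge M_0, \tag{7}
$$
*where $c_*>0$ is a constant. On this event:*

*(a) Every swap-optimal order has $M(\pi)<M_0=O(\log d)$. From every initial order, Algorithm 1 with $\tau=c_*M_0^2/(2d^2)$ stops within $O(d\log d)$ iterations at an order with $M(\pi)<M_0$.*

*(b) If the weights have nearly equal magnitude, the true order is the only swap-optimal order. From every initial order, Algorithm 1 with $\tau=0$ returns the global minimizer of (1) within $O(d\log d)$ iterations.*

**Remark 1.** A swap changes the number of cycles of a permutation by one, and a uniformly random permutation has $O(\log d)$ cycles on average. Reaching the true order from a random start therefore takes at least $d-O(\log d)$ swaps in expectation. So (b) is optimal up to a logarithmic factor.

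**Remark 2.** The displacement bound in (a) cannot be improved in general. Take $q=1/2$ in Example 1 and $n=\infty$. With probability tending to one, some node has no child among the next $\lfloor\frac12\log_2d\rfloor$ nodes. Moving it past them gives another topological order, which is a global minimizer.

### 4.4 Comparison to previous work

Suppose the noise has a density and $d\le n<\infty$. Almost surely, the fit for each order has all $\binom d2$ coefficients nonzero. Every nearby DAG then has the same order, so (1) has $d!$ distinct local minima. The guarantee of Deng et al. (2023a) does not distinguish between them.

Almost all of these minima are poor. A uniformly random order has $D(\pi)\to1/6$ in probability. Under Condition 2, inequality (6) then shows that all but a vanishing fraction have score at least $(1+c)Q^*$. In the setting of Theorem 2(b), swaps escape from every local minimum except the global one.

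Chang and Kim (2025) require that no node's variance given all the other nodes fall below the noise variance of an earlier node. With equal noise variances, this fails as soon as any node other than the first has a child. Their result also permits weak local optima and gives no iteration bound. In simulations with eight nodes and increasing noise variances, they find strict local optima for swaps. This suggests that identifiability alone does not make the swap landscape benign.

## 5 Conclusion

On the random equal-variance models studied here, topological swaps are a global optimization method for least squares. They reach a near-optimal score in a linear number of iterations. On complete graphs with weights of nearly equal magnitude and $n\ge Cd^2\log d$, they reach the exact optimum in $O(d\log d)$ iterations.

The results are asymptotic, and the constants are far from practical. They do not cover constant expected degree, or complete graphs with unscaled weights, which are the regimes simulated by Deng et al. (2023a). They also do not cover penalized scores or a KKT-screened search that never examines all pairs. Finally, the mechanism in (4) depends on the scale of the variables, in line with Reisach et al. (2021), so we make no claim about standardized data.

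## A Proofs of Technical Results

### A.1 Standard tools

We use Hoeffding's and Bernstein's inequalities, their martingale versions, and the following facts.

**(T1)** Let $Y$ be an $\ell\times\ell$ matrix with independent centered entries of variance at most $w$ and modulus at most $\eta$. Then $\mathbb P(\|Y\|>C\sqrt{w\ell}+t)\le2\ell e^{-ct^2/\eta^2}$, with absolute constants (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).

**(T2)** A convex $L$-Lipschitz function $f$ of independent variables of modulus at most $\eta$ satisfies $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct^2/(L\eta)^2}$ (Talagrand, 1995).

**(T3)** For $n\ge d$, with high probability, $\|\Gamma-I\|\le C\sqrt{d/n}$ and all entries of $\Gamma-I$ are $O(\sqrt{(\log d)/n})$ (Vershynin, 2018, Theorems 4.6.1 and 2.8.1).

**(T4)** The *pivot* of $\Sigma$ on $S$, with $T=[d]\setminus S$, is
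$$
H^S=\begin{pmatrix}-\Sigma_{SS}^{-1}&\Sigma_{SS}^{-1}\Sigma_{ST}\\ \Sigma_{TS}\Sigma_{SS}^{-1}&\Sigma(T\mid S)\end{pmatrix}
$$
(see Tsatsomeros, 2000). If $y=\Sigma x$, then $H^S$ maps $(y_S,x_T)$ to $(-x_S,y_T)$. Hence, for $Z\subseteq Y$, the matrix $H^{S\triangle Z}_{YY}$ is the pivot of $H^S_{YY}$ on $Z$, up to conjugation by a diagonal sign matrix. In particular, for $m\notin S\cup Z$,
$$
V(m\mid S\triangle Z)=V(m\mid S)-H^S_{mZ}(H^S_{ZZ})^{-1}H^S_{Zm}. \tag{8}
$$
If the eigenvalues of $\Sigma$ lie in $[1/K,K]$, then $\|H^S\|\le2K^2$ and $\|(H^S_{ZZ})^{-1}\|\le K$. The latter holds because negating the rows indexed by $S$ leaves a matrix whose symmetric part is at least $I/K$.

We also need an elementary fact about permutations. Call a pair of positions $i<j$ an *$\ell$-inversion* if $j-i\ge\ell$ and $\pi(i)-\pi(j)\ge\ell$.

**Lemma 5.** *Suppose $|\pi(p)-p|\ge\mu>0$, and let $\Phi$ be a set of at most $\mu/4$ positions. Then $p$ forms a $(\mu/4)$-inversion with some position outside $\Phi$.*

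*Proof.* Suppose $\pi(p)-p\ge\mu$; the other case is symmetric. At least $\mu$ positions $j>p$ have $\pi(j)<\pi(p)$. Fewer than $\mu/4$ of them have $j-p<\mu/4$, fewer than $\mu/4$ have $\pi(p)-\pi(j)<\mu/4$, and at most $\mu/4$ lie in $\Phi$. ∎

### A.2 Proof of Lemma 1

By (2), $r$ is symmetric in its two nodes. Suppose $a,b$ directly follow the prefix $S$, and suppress the conditioning on $S$. They contribute $V(a)+(1-r(a,b))V(b)$ to the score. Exchanging them therefore gains $r(a,b)[V(a)-V(b)]$ and changes no other term.

Now move $u$ right past $m_{i+1},\dots,m_j$, and then move $v$ left past $m_{j-1},\dots,m_{i+1}$. Each exchange with $m_k$ takes place after the prefix $T_k$. Summing the gains gives (3). ∎

### A.3 Proof of Lemma 2

Let $T=[d]\setminus S$, and let $A_T$ consist of the rows of $A$ indexed by $T$. Since $\det\Sigma^\circ=1$ and $(\Sigma^\circ)^{-1}=AA^\top$, Jacobi's identity and Cauchy–Binet give
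$$
\det\Sigma^\circ_{SS}=\det(A_TA_T^\top)=\sum_{|J|=|T|}(\det A_{TJ})^2 .
$$
Each determinant is a signed sum over bijections $f:T\to J$ with $f(t)\ge t$. The term for $f$ is $\prod_{f(t)>t}B_{t f(t)}$. Distinct $f$ give distinct square-free monomials, which are orthogonal. The expectation is therefore $\sum_fw^{|\{t:f(t)>t\}|}$, summed over injections $f:T\to[d]$ with $f(t)\ge t$.

Choose the values $f(t)$ in decreasing order of $t$. The value $t$ is always free, and exactly $|\{s\in S:s>t\}|$ larger values are free. So step $t$ contributes the factor $N_S(t)$. ∎

### A.4 Proof of Lemma 3

As $t$ runs over $S$, the numbers $N_S(t)$ run over $1+w\ell$ for $0\le\ell<|S|$. Thus
$$
\bar F(S)=\sum_{t=1}^d\log N_S(t)-\sum_{\ell<|S|}\log(1+w\ell).
$$
Adding $v$ to $S$ raises $N_S(t)$ by $w$ exactly when $t<v$, which proves (4). Since $1\le N_S\le1+\beta^2$, it follows that $\bar V\asymp1$ and
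$$
\bar V(u\mid S)-\bar V(v\mid S)\asymp w(u-v)\qquad(u>v).
$$
Formula (4) also gives $\bar r(u,v\mid S)=\rho_S(\min\{u,v\})$, where
$$
\rho_S(v)=1-\Big(1-\frac{w}{1+w|S|+w}\Big)\prod_{t<v}\Big(1-\frac{w^2}{(N_S(t)+w)^2}\Big).
$$
Hence $\rho_S\asymp w$, and $0\le\rho_S(u)-\rho_S(v)\le w^2(u-v)$ for $u>v$.

Undoing an adjacent inversion $u>v$ lowers $\bar Q$ by an amount of order $w^2(u-v)$. It lowers $d^3D$ by exactly $2(u-v)$. For the true order the product in (4) telescopes, so $\bar Q=d$. Sorting $\pi$ by adjacent exchanges now gives $\bar Q(\pi)-d\asymp dD(\pi)$.

For (5), group the terms of (3) by the intermediate node $m$, and suppress the conditioning set.

- If $m<v$, its contribution is $\rho(m)[\bar V(u)-\bar V(v)]$.
- If $v<m<u$, its contribution is at least $\rho(v)[\bar V(u)-\bar V(v)]$.
- If $m>u$, its contribution is $\rho(v)[\bar V(u)-\bar V(v)]-[\rho(u)-\rho(v)][\bar V(m)-\bar V(u)]$.

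The term $k=j$ equals $\rho(v)[\bar V(u)-\bar V(v)]$. Each of these $j-i$ contributions is at least $cw^2(u-v)-Cw^3(u-v)(m-u)_+$. ∎

### A.5 Proof of Lemma 4

**Step 1: conditioning.** By (T1), with high probability every interval $J\subseteq[d]$ satisfies
$$
\|B_{JJ}\|\le C\big(\sqrt{w|J|}+\eta\sqrt{\log d}\big). \tag{9}
$$
Split $[d]$ into a constant number $\ell$ of intervals so that the block-diagonal part $B_0$ of $B$ has norm at most $1/2$. Then $A=(I-B_0)(I-U)$ with $U=(I-B_0)^{-1}(B-B_0)$. Since $U^\ell=0$ and $\|U\|\le C$, both $A$ and $A^{-1}$ have bounded norm. With (T3), this gives a constant $K$ that bounds the norms of $A,\Sigma^\circ,\Sigma$ and their inverses.

**Step 2: determinants.** We show that, with high probability,
$$
|F(S)-\bar F(S)|\le C\delta d\qquad\text{for all }S. \tag{10}
$$
Let $f(x)=2\log\max\{|x|,1/K\}$. Let $Y_S$ be the sum of $f$ over the singular values of $A_T$, where $T=[d]\setminus S$. Then $Y_S\ge\log\det\Sigma^\circ_{SS}$ always, with equality on the event of Step 1.

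The functions $f_1(x)=2K(|x|-1/K)_+$ and $f_1-f$ are even, convex and $2K$-Lipschitz. Their sums over singular values are convex in the matrix (Lewis, 1995), and $2K\sqrt d$-Lipschitz in the Frobenius norm. By (T2), $Y_S-\mathbb EY_S$ is sub-Gaussian with variance proxy $C\eta^2d$. Lemma 2 therefore gives
$$
\bar F(S)\le\log\mathbb Ee^{Y_S}\le\mathbb EY_S+C\eta^2d .
$$
In the other direction, Markov's inequality and Step 1 give $Y_S\le\bar F(S)+\log4$ with probability at least $1/2$. Hence $\mathbb EY_S\le\bar F(S)+\log 4+C\eta\sqrt d$.

A union bound over the $2^d$ sets shows that $|Y_S-\bar F(S)|\le C\eta d$ for all $S$. By (T3), replacing $\Sigma^\circ$ with $\Sigma$ changes each log-determinant by $O(d\sqrt{d/n})$. This proves (10). The remaining steps are deterministic consequences of Step 1 and (10).

**Step 3: scores.** Fix $\pi$. Let $x_v$ and $\bar x_v$ be the logarithms of the terms of node $v$ in $Q(\pi)$ and $\bar Q(\pi)$. Cut the order into $O(\delta^{-1/2})$ blocks of length at most $L=\lceil\delta^{1/2}d\rceil$.

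Consider a block preceded by the prefix $S$, and let $U$ be its set of nodes with $x_v>\bar x_v$. Conditioning on fewer nodes can only increase $V$. Each additional conditioning node changes $\log\bar V$ by $O(w)$. Therefore
$$
\sum_{v\in U}x_v\le F(S\cup U)-F(S)\le\bar F(S\cup U)-\bar F(S)+C\delta d\le\sum_{v\in U}\bar x_v+CwL^2+C\delta d .
$$
Summing over blocks gives $\sum_v(x_v-\bar x_v)_+\le C\delta^{1/2}d$. Also $\sum_v(x_v-\bar x_v)=F([d])-\bar F([d])=O(\delta d)$. Hence $\sum_v|x_v-\bar x_v|\le C\delta^{1/2}d$. All these logarithms are bounded, so the first estimate follows.

**Step 4: gains.** Apply each swap $a\in\mathcal P$ independently with probability $\lambda$. Let $\xi_a$ be its indicator and $\pi^\xi$ the resulting order. We claim that
$$
\mathbb E_\xi Q(\pi^\xi)=Q(\pi)-\lambda\sum_{a\in\mathcal P}G_\pi(a)+O(\lambda^2d), \tag{11}
$$
and that the same holds for $\bar Q,\bar G$. Subtracting the two and using Step 3 bounds the sum in the lemma by $C(\delta^{1/2}/\lambda+\lambda)d$. Taking $\lambda=\delta^{1/4}$ then completes the proof.

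For a function $f$ of $\xi$, write $\partial_af=f(\mathbf 1_a)-f(0)$. Call $f$ *nearly linear* if
$$
\sum_a\partial_af=O(1),\qquad \mathbb Ef=f(0)+\lambda\sum_a\partial_af+O(\lambda^2).
$$
It suffices to show that the term $f$ of the score at each position $k$ is nearly linear.

Suppose first that $k$ belongs to no pair. Then $f=V(m\mid S\triangle Z)$, where $m=\pi(k)$, $S=S_{k-1}$, and $Z$ consists of the nodes of the selected pairs that straddle $k$. Let $H$ be the restriction of $H^S$ to the nodes of all straddling pairs, and let $y$ be the corresponding part of column $m$ of $H^S$.

Write $H=\Lambda+E$, where $\Lambda$ holds the $2\times2$ diagonal blocks of the pairs, and put $g=\Lambda^{-1}y$. By (T4), $y$, $g$ and $E$ have bounded norm. Formula (8) and two applications of the resolvent identity give
$$
f(0)-f(\xi)=\sum_a\xi_a\,y_a^\top g_a-g_Z^\top E_{ZZ}g_Z+(E_{ZZ}g_Z)^\top H_{ZZ}^{-1}(E_{ZZ}g_Z).
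$$
Thus $\partial_af=-y_a^\top g_a$, and these sum to $-y^\top g=O(1)$. The diagonal blocks of $E$ vanish, so $\mathbb E\,g_Z^\top E_{ZZ}g_Z=\lambda^2g^\top Eg=O(\lambda^2)$. The last term is controlled by
$$
\mathbb E\|E_{ZZ}g_Z\|^2\le\lambda^3\|Eg\|^2+\lambda^2\sum_{a,b}\|E_{ab}g_b\|^2\le2\lambda^2\|E\|^2\|g\|^2 .
$$
So $f$ is nearly linear.

For the mean-field term, $|S\triangle Z|$ is constant, and each $N_{S\triangle Z}(t)$ is affine in $\xi$ with coefficients in $\{0,\pm w\}$. The first two derivatives of $x\mapsto\log(1+w/x)$ are $O(w)$ for $x\ge1$. By (4), $f$ has first differences $O(w)$ and mixed second differences $O(w^2)$ throughout the cube. The expected number of selected pairs of swaps is at most $\lambda^2d^2$, so $f$ is again nearly linear.

Finally, suppose $k$ belongs to the pair $b$. For either value of $\xi_b$, the preceding cases apply to the remaining variables. Hence
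$$
\mathbb Ef=(1-\lambda)\Big[f(0)+\lambda\sum_{a\ne b}\partial_af+O(\lambda^2)\Big]+\lambda\big[f(\mathbf 1_b)+O(\lambda)\big].
$$
So $f$ is nearly linear in this case too, and (11) follows. ∎

### A.6 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Put $D=D(\pi)\le1$ and $\mu=d\sqrt D/2$. At least $3Dd/4$ positions have $|\pi(k)-k|\ge\mu$. Let $\kappa=\max\{1,4C_1/c_1\}$ and $c_2=e^{-\kappa}/(8\kappa)$.

We select disjoint pairs one at a time. Let $\Phi$ be the set of positions already used, and suppose $|\Phi|\le c_2Dd$. Then $|\Phi|\le e^{-\kappa}\mu/(4\kappa)$, and Lemma 5 gives a $(\mu/4)$-inversion $(i_0,j)$ disjoint from $\Phi$. Among positions $i<j$ outside $\Phi$ with $\pi(i)\ge\pi(j)+\mu/4$, choose one that maximizes
$$
(j-i)\,e^{\kappa\pi(i)/d}.
$$
Put $L=j-i$. Comparison with $i_0$ gives $L\ge e^{-\kappa}\mu/4$, so $|\Phi|\le L/\kappa$.

Any $k\notin\Phi$ with $i<k<j$ and $\pi(k)>\pi(i)$ competes in this maximization. It therefore satisfies $(\pi(k)-\pi(i))/d\le\kappa^{-1}\log(L/(j-k))$. Hence
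$$
\frac1d\sum_{i<k<j}(\pi(k)-\pi(i))_+\le\frac1\kappa\log\frac{L^L}{L!}+|\Phi|\le\frac{2L}\kappa .
$$
By (5), $\bar G_\pi(i,j)\ge w^2(\mu/4)(c_1L/2)\ge cD$.

The process yields at least $c_2Dd/2$ disjoint pairs. By Lemma 4, their average actual gain is at least $cD-C\delta^{1/4}/D$. This is at least $cD/2$ when $C_2$ is large. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give $Q^*=d+O(\delta^{1/2}d)$, and then the second part of (6). If $D(\pi)\ge C_2\delta^{1/8}$, Proposition 1 gives $G(\pi)\ge c\,\mathcal E(\pi)$. Otherwise $\mathcal E(\pi)\le C\delta^{1/8}$. This proves the first part of (6).

Since $\mathcal E(\pi_{t+1})=\mathcal E(\pi_t)-G(\pi_t)/d$, we obtain
$$
\mathcal E(\pi_{t+1})-C\delta^{1/8}\le(1-c/d)\big(\mathcal E(\pi_t)-C\delta^{1/8}\big).
$$
The remaining claims follow from (6) and $\mathcal E(\pi_0)\le K$. ∎

### A.7 Two lemmas on conditional covariances

From now on assume Condition 2, so that $\delta\asymp d^{-1/2}$. We work on the events of Lemma 4, (9) and (T3). Define
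$$
\sigma_k(v)=\begin{cases}(1+w)^{v-k-1},&v>k,\\ (1+w(k-v))^{-1},&v\le k.\end{cases}
$$

**Lemma 6.** *With high probability, the following holds for all $0\le k\le d$ and $s\ge1$. If $S$ and $J$ are disjoint, $|S\triangle[k]|\le s$ and $|J|\le s$, then*
$$
\big\|\Sigma(J\mid S)-\operatorname{diag}(\sigma_k(v))_{v\in J}\big\|\le C\sqrt{s(\log d)/d}.
$$

*Proof.* Let $H$ be the pivot of $\Sigma^\circ$ on $[k]$. Let $\Lambda$ be diagonal, with entries $-1/\sigma_k(v)$ for $v\le k$ and $\sigma_k(v)$ for $v>k$. Split the coordinates at $k$, and let $A_1,A_2$ be the diagonal blocks of $A$. For a fixed unit vector $x=(x',x'')$, put $y=A_2^{-1}x''$. Then
$$
x^\top Hx=-\|A_1^\top x'\|^2+2x'^\top B_{12}y+\|y\|^2 .
$$
We claim that, for $0<\nu\le1$,
$$
\mathbb P\big(|x^\top(H-\Lambda)x|>\nu,\ \|A^{-1}\|\le K\big)\le Ce^{-cd\nu^2}. \tag{12}
$$

First, $\|A_1^\top x'\|^2=\sum_{t\le k}(x_t-\theta_t)^2$, where $\theta_t=\sum_{v<t}B_{vt}x_v$. The $\theta_t$ are independent, centered and sub-Gaussian with variance proxy $C/d$. The sum has mean $\sum_{v\le k}x_v^2/\sigma_k(v)$. Hoeffding's inequality for its linear part and Bernstein's for its quadratic part give the tail in (12).

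Second, $y$ is independent of $B_{12}$, and $\|y\|\le K$ when $\|A^{-1}\|\le K$. Hoeffding's inequality, conditional on $y$, handles the middle term.

Third, for $t>k$ we have $y_t=x_t+\theta_t$, now with $\theta_t=\sum_{v>t}B_{tv}y_v$. Put $P_t=\sum_{v\ge t}y_v^2$. Then
$$
P_t=(1+w)P_{t+1}+x_t^2+\Delta_t,\qquad \Delta_t=2x_t\theta_t+(\theta_t^2-wP_{t+1}),
$$
so $\|y\|^2=\sum_{t>k}\sigma_k(t)(x_t^2+\Delta_t)$. Reveal the rows of $B$ from the bottom. Both parts of $\Delta_t$ are martingale differences.

Multiply them by the predictable indicator of $P_{t+1}\le K^2$, which equals one when $\|A^{-1}\|\le K$. The first part is then conditionally sub-Gaussian with variance proxy $Cx_t^2/d$. The second has conditional sub-exponential norm $O(1/d)$. Since $\sigma_k(t)\le e^{\beta^2}$, the martingale inequalities complete the proof of (12).

Take $\nu=C\sqrt{s(\log d)/d}$. If $\nu>1$, the lemma follows from the norm bounds. Otherwise apply (12) on $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{2s,d\}$. These nets have at most $(9d)^{2s}$ points in total. With high probability we get $\|(H-\Lambda)_{YY}\|\le2\nu$ for all $k$, $s$ and $|Y|\le2s$. Replacing $\Sigma^\circ$ by $\Sigma$ changes $H$ by $O(\sqrt{d/n})=O(\nu)$.

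Finally, take $Z=S\triangle[k]$ and $Y=J\cup Z$, and pivot both $H_{YY}$ and $\Lambda_{YY}$ on $Z$. By (T4), all blocks and inverses involved have bounded norm, so the results differ by $O(\nu)$. Their restrictions to $J$ are the two matrices in the lemma, up to a sign conjugation that fixes diagonal matrices. ∎

**Lemma 7.** *Let $\Psi=\Sigma(J\mid S)$, and suppose its off-diagonal part $E$ has norm at most $\nu$. For distinct $u,m_1,\dots,m_L\in J$,*
$$
\sum_{\ell=1}^L\big(\Sigma(u,m_\ell\mid S\cup\{m_1,\dots,m_{\ell-1}\})-\Psi_{um_\ell}\big)^2\le C\nu^4\log^2d .
$$

*Proof.* Let $\omega_\ell\in\mathbb R^J$ hold the coefficients of the regression of $u$ on $m_1,\dots,m_\ell$ under $\Psi$, with $\omega_0=0$. The $\ell$-th difference above equals $-(E\omega_{\ell-1})_{m_\ell}$. The increments $\omega_\ell-\omega_{\ell-1}$ are orthogonal in the $\Psi$ inner product, and $\omega_L^\top\Psi\omega_L\le K\nu^2$.

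For a dyadic interval $I$ of indices, let $\omega_I$ be the sum of the increments in $I$. Each $\omega_{\ell-1}$ is a sum of $O(\log d)$ such vectors. By Cauchy–Schwarz, the sum in the lemma is at most
$$
C\log d\sum_I\|E\omega_I\|^2\le C\nu^2\log d\sum_I\omega_I^\top\Psi\omega_I\le C\nu^4\log^2d .
$$
The last step uses orthogonality at each of the $O(\log d)$ dyadic scales. ∎

### A.8 Proof of Proposition 2

Put $\varepsilon=d^{-0.001}$, $s=\lceil\varepsilon^{20}d\rceil$ and $L=\lceil\varepsilon^3d\rceil$. Call a node *bad* if it is more than $s$ positions from its true place, and *good* otherwise. Since $D(\pi)\le Cd^{-1/16}$, the number of bad nodes is at most $Cd^{3-1/16}/s^2\le s$. It follows that $|S_k\triangle[k]|\le3s$ for every $k$.

If $\pi(i)-i\ge\varepsilon d$ for some $i$, choose $j$ with $L\le j-i\le2L$ and $\pi(j)$ good. Otherwise $j-\pi(j)\ge\varepsilon d$ for some $j$, and we choose $i$ with $L\le j-i\le2L$ and $\pi(i)$ good. Such a choice exists because $s<L$ and $2L<\varepsilon d$. Call the displaced node the *outlier* and the chosen good node its *partner*. We use the notation of Lemma 1.

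Lemma 6 gives $V(t\mid T_k)=\sigma_{k-1}(t)+O(\varepsilon^9)$ for $i<k\le j$ and $t\notin T_k$. Thus, given $T_k$:

- the node $m_k$, if good, has variance $1+O(\varepsilon^9)$;
- the partner has variance $1+O(\varepsilon^3)$;
- the outlier has variance at least $1+c\varepsilon$ if it is $u$, and at most $1-c\varepsilon$ if it is $v$.

For $t\in\{u,v\}$,
$$
\prod_{i<k<j}\big(1-r(t,m_k\mid T_k)\big)=\frac{V(t\mid T_j)}{V(t\mid T_{i+1})}=\frac{\sigma_{j-1}(t)}{\sigma_i(t)}+O(\varepsilon^9).
$$
The right side is at most $1-c\varepsilon^3$ for the outlier and at least $1-C\varepsilon^3$ for the partner. So $\sum_{i<k<j}r(t,m_k\mid T_k)$ is at least $c\varepsilon^3$ for the outlier and at most $C\varepsilon^3$ for the partner.

Next we bound the part of these sums that comes from bad nodes. Let $\Psi=\Sigma(S_j\setminus S_{i-1}\mid S_{i-1})$. By Lemma 6, its off-diagonal part has norm $O(\varepsilon^{3/2}\sqrt{\log d})$. Applying Lemma 6 to $t$ together with the bad intermediate nodes gives $\sum_{m\text{ bad}}\Psi_{tm}^2=O(\varepsilon^{20}\log d)$, summed over those nodes. Lemma 7 now yields
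$$
\sum_{i<k<j,\ m_k\text{ bad}}r(t,m_k\mid T_k)=O(\varepsilon^6\log^4d),\qquad t\in\{u,v\}.
$$

Substitute these estimates into (3). The terms pairing the outlier with good intermediate nodes sum to at least $c\varepsilon^4$. Those pairing the partner with good intermediate nodes sum to $O(\varepsilon^6)$. Bad intermediate nodes contribute $O(\varepsilon^6\log^4d)$, and the term pairing $u$ with $v$ is non-negative. Hence $G_\pi(i,j)\ge c\varepsilon^4$. ∎

### A.9 Proof of Proposition 3

Let $M=\max\{M(\pi),1\}\le d^{0.999}$. Fix a position $p$, and put $J=[p-8M,p+8M]\cap[d]$. Let $J^-$ be the set of nodes smaller than every node of $J$. Every prefix $S_k$ with $|k-p|\le7M$ satisfies $J^-\subseteq S_k\subseteq J^-\cup J$.

Let $\gamma\in(0,1]$ be a constant to be chosen. The constant $C_0$ and the lower bound on $d$ may depend on $\gamma$. The constants in $O(\cdot)$ below do not.

**Step 1: local expansion.** We have $\Psi:=\Sigma(J\mid J^-)=A_{JJ}^{-\top}(I+\Delta)A_{JJ}^{-1}$, where $I+\Delta=\Gamma(J\mid J^-)$. By (T3), the entries of $\Delta$ have modulus at most $C\sqrt{(\log d)/n}+Cd/n\le\gamma w$.

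Put $\nu=\sqrt{M(\log d)/d}$ and $b=B+B^\top$. Then $\|\Delta\|=O(\nu^2)$, and $\|B_{JJ}\|=O(\nu)$ by (9). Expanding $A_{JJ}^{-1}$ gives
$$
\|\Psi-I-b_{JJ}\|=O(\nu^2),\qquad \Psi_{tt}=1+\sum_{m\in J,\,m<t}b_{tm}^2+O(\gamma w+\nu^3).
$$
The second estimate uses that $A_{JJ}^{-1}-I$ has zero diagonal. Note that $\nu^3\log d=o(wM)$, uniformly in $M\le d^{0.999}$. Taking a Schur complement in $\Psi$, we find for $J^-\subseteq S\subseteq J^-\cup J$ and $t\in J\setminus S$ that
$$
V(t\mid S)=1+\sum_{m\in J,\,m<t}b_{tm}^2-\sum_{m\in S\cap J}b_{tm}^2+O(\gamma wM). \tag{13}
$$
In particular, these variances are $1+O(wM)$.

Let $\phi(x)=x-1-\log x\ge0$. Every order satisfies $Q(\pi)=d+\log\det\Sigma+\sum_k\phi(V(\pi(k)\mid S_{k-1}))$, so $Q^*\ge d+\log\det\Sigma$. Applying (13) at each position gives $\mathcal E(\pi)=O(w^2M^2)$. This is the first assertion.

**Step 2: the gain of a swap.** Let $i<j$ lie within $6M$ of $p$, and use the notation of Lemma 1. Put $\chi_{tm}=b_{tm}^2/w-1$ for $t\ne m$, and $\chi_{tt}=0$. For $t\in J$ and $Z\subseteq J$, define
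$$
a_t(Z)=\Big|\sum_{m\in Z}\chi_{tm}\Big|+\frac1M\Big|\sum_{m\in Z}\chi_{tm}(m-p)\Big|.
$$
Changing one element of $Z$ changes $a_t(Z)$ by $O(1)$. Call $t$ *$\gamma$-regular* if $a_t(Z)\le\gamma M$ for $Z=J\cap[t-1]$ and for every $Z=S_k\cap J$ with $i\le k\le j$.

*Claim.* Suppose that all $|\chi_{tm}|\le\gamma M$, that $u$ and $v$ are $\gamma$-regular, and that at most $\gamma M$ nodes of $J$ are not. Then
$$
G_\pi(i,j)=w^2(j-i)(u-v)+O(\gamma w^2M^2). \tag{14}
$$

To prove this, apply Lemma 7 to $\Psi$ and $t\in\{u,v\}$. List first the nodes of $S_{i-1}\cap J$, and then the nodes $m_k$ paired with $t$ in (3). The vector $(\Sigma(t,m_k\mid T_k))_k$ is then within $O(\nu^2\log d)$ of $(b_{tm_k})_k$ in Euclidean norm, and the latter has norm $O(\nu)$. All variances involved are $1+O(\nu^2)$, so
$$
\sum_k\big|r(t,m_k\mid T_k)-b_{tm_k}^2\big|=O(\nu^3\log d)=o(wM).
$$
We may therefore replace each $r$ in (3) by the corresponding $b^2$, at a total cost of $o(w^2M^2)$.

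For regular $t\notin T_k$, formula (13) gives $V(t\mid T_k)=1+w(t-1-|T_k|)+O(\gamma wM)$. For the other nodes the same holds with error $O(wM)$. There are at most $\gamma M$ of them, each with coefficient $b^2=O(w)$. Consequently
$$
\frac{G_\pi(i,j)}{w^2}=\sum_{m\in S_j\setminus S_i}(1+\chi_{um})(u-m)+\sum_{m\in S_{j-1}\setminus S_i}(1+\chi_{vm})(m-v)+O(\gamma M^2).
$$
The terms containing $\chi$ sum to $O(\gamma M^2)$, by regularity of $u$ and $v$. The others sum to $(j-i)(u-v)$. This proves the claim.

For the rest of the proof let $M=M(\pi)\ge M_0$, and choose $p$ with $|\pi(p)-p|=M$. The two positions of any inversion are less than $2M$ apart.

**Step 3: nearly equal magnitudes.** If all $|\chi_{tm}|\le c_0$, then $a_t(Z)=O(c_0M)$ for all $t$ and $Z$. So for small $c_0$ the claim applies to every pair within $6M$ of $p$. Lemma 5 gives an $(M/4)$-inversion containing $p$. By (14), its gain is at least $w^2M^2(1/16-O(\gamma))\ge w^2M^2/32$ for small $\gamma$.

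**Step 4: general weights.** Now $M\ge C_3\log d$, so $|\chi_{tm}|\le R^2\le\gamma M$. Fix a constant $\gamma'>0$. If $C_3$ is large, then with high probability, for all $p$ and all such $M$:

- **(i)** $a_t(I)\le\gamma'M$ for every $t\in J$ and every interval $I\subseteq J$;
- **(ii)** $\sum_{t\in J}a_t(Z)\le\gamma'M^2$ for every $Z\subseteq J$.

Indeed, the $\chi_{tm}$ with $t<m$ are independent, centered and bounded. Each of the at most $d^5$ instances of (i) fails with probability at most $4e^{-c\gamma'^2M}$. For (ii), write the absolute values as a maximum over signs. There are at most $8^{|J|}$ choices of $Z$ and signs. Each gives a sum of $O(M^2)$ independent bounded terms, which exceeds $\gamma'M^2$ with probability at most $e^{-c\gamma'^2M^2}$.

Call $t\in J$ *exceptional* if $a_t(S_k\cap J)>\gamma M$ for some $k$. The sets $S_k\cap J$ form a chain in a set of size $O(M)$. We can therefore select $O(1/\gamma)$ of them so that every exceptional $t$ has $a_t>\gamma M/2$ at a selected set. By (ii), there are $O(\gamma'M/\gamma^2)$ exceptional nodes. Take $\gamma'$ to be a small multiple of $\gamma^3$. Then at most $\gamma M$ nodes are exceptional, and by (i) all the others are $\gamma$-regular.

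Let $\alpha$ be a small constant, and take $\gamma<\alpha/4$. There are two cases.

*Case A: at least $\alpha M$ positions $k$ within $4M$ of $p$ have $|\pi(k)-k|\ge\alpha M$.* One of these positions holds a non-exceptional node. Apply Lemma 5 there, with $\Phi$ the set of positions of exceptional nodes. This gives an $(\alpha M/4)$-inversion within $6M$ of $p$ whose two nodes are $\gamma$-regular. By (14), its gain is at least $w^2M^2(\alpha^2/16-O(\gamma))$.

*Case B: there are fewer such positions.* Take an $(M/4)$-inversion $(i,j)$ containing $p$. For $i\le k\le j$, every node of $S_k\triangle[k]$ sits within $M$ of position $k$, so $|S_k\triangle[k]|\le3\alpha M$. By (i), every node of $J$ is $C\alpha$-regular. Apply (14) with $C\alpha$ in place of $\gamma$. The gain is at least $w^2M^2(1/16-O(\alpha))$.

Choose $\alpha$ small enough for Case B, and then $\gamma$ small enough for Case A. In both cases $G(\pi)\ge cw^2M^2$. ∎

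### A.10 Proof of Theorem 2

Let $M(\pi)\ge M_0$. We check (7) in three cases.

- If $M(\pi)\le d^{0.999}$, then (7) follows from Proposition 3.
- If $D(\pi)\ge C_2\delta^{1/8}$, Proposition 1 gives $G(\pi)\ge cD(\pi)\ge cd^{-1/16}$, and (6) gives $\mathcal E(\pi)\le CD(\pi)$.
- Otherwise Proposition 2 gives $G(\pi)\ge cd^{-0.004}$, and (6) gives $\mathcal E(\pi)\le Cd^{-1/16}$.

This proves (7). In particular, every order with $G(\pi)\le c_*M_0^2/(2d^2)$ has $M(\pi)<M_0$.

By Proposition 3, all orders with $M(\pi)<M_0$ satisfy $\mathcal E(\pi)\le CM_0^2/d^2$. While $\mathcal E(\pi_t)$ exceeds this level, (7) applies and $\mathcal E$ contracts by the factor $1-c_*/d$. Since $\mathcal E(\pi_0)\le K$, this phase lasts $O(d\log d)$ iterations. Afterwards $Q-Q^*\le CM_0^2/d$, and each accepted swap gains more than $\tau=c_*M_0^2/(2d^2)$. At most $O(d)$ further iterations occur, which proves (a).

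In (b) we have $M_0=1$, so every order other than the true one has an improving swap. The true order is therefore the unique minimizer of $Q$. Inequality (7) shows that at every other order the best gain exceeds the tolerance in (a). The runs with that tolerance and with $\tau=0$ thus coincide, and the iteration bound follows. ∎
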